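\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks

\newtheorem{example}{Example}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\title{The Minimal $\alpha$ of Closed-loop Stochastic Differential Games\\
with Mean-field Type Interactions via a Cycle Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the closed-loop $\alpha$-potential stochastic differential games of Li and Zhang \cite{LZ}. Their upper bound for $\alpha$ does not vanish as the number $N$ of players grows, and they leave lower bounds open. We estimate the minimal $\alpha$ from both sides. The players may be heterogeneous and the diffusion may be controlled and degenerate. We assume independent noises and initial states, and that each cost is a common part plus a private part of mean-field type, up to a vanishing remainder. The policies range over a ball in which the sensitivity to the population is at most $\eps$. For every $\eps>0$, the minimal $\alpha$ tends to zero if and only if the average amount by which the players can change their own private costs tends to zero. If this amount is bounded below and $N$ is large, then for $\eps\le1$ the minimal $\alpha$ has, up to the remainder, the order of $\eps$ plus its value at $\eps=0$. For identical players it converges as $N\to\infty$, and as $\eps\to\infty$ its limit increases to the full oscillation of the private cost. We also remove the non-decaying feedback term and the fractional powers of $N$ from the second-derivative estimate of \cite{LZ}.
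\end{abstract}

\tableofcontents

\section{Introduction}\label{sect1}

\paragraph{Potential games.}
A game is a potential game, in the sense of Monderer and Shapley \cite{MS}, if a single function records the change in cost of any player who deviates alone. They showed that this happens exactly when these changes add up to zero along every cycle of deviations. The distance from a finite game to the potential games is used by Candogan, Ozdaglar and Parrilo \cite{COP} to study learning dynamics. Guo and Zhang \cite{GZ} characterize dynamic potential games through linear derivatives.

\paragraph{$\alpha$-potential games.}
In an $\alpha$-potential game \cite{GLMSW,GLZ}, the potential may misreport each change by at most $\alpha$. Its minimizers are then $\alpha$-Nash equilibria ($\alpha$-NE). The strength of this guarantee is determined by the smallest possible $\alpha$.

\paragraph{$\alpha$-NE and estimation of $\alpha$.}
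Let $\Omega_{ij}$ be the difference between the mixed second derivatives of the costs of players $i$ and $j$ with respect to their two strategies. Guo, Li and Zhang \cite{GLZ} construct a potential with $\alpha\le C\sup\max_i\sum_j|\Omega_{ij}|$, and estimate $\Omega_{ij}$ for stochastic differential games (SDGs) by sensitivity processes. Open-loop games with controlled diffusion are treated in \cite{GLZ25}, and linear-quadratic games in \cite{HS}. For open-loop games with decoupled dynamics, Guo, Wang and Zhang \cite{GWZ} pass to the limit $N\to\infty$ and relate the vanishing of $\alpha$ to potential mean field games.

\paragraph{Open and closed-loop control in SDGs.}
Under feedback, one player's deviation changes the controls of all the others. Hosseinirad, Salizzoni, Porzani and Kamgarpour \cite{HSPK} found that, in a class of two-player linear-quadratic games with full-state feedback, an exact potential forces nearly identical interests. In a large population each such reaction has size $1/N$, but there are $N$ of them. For closed-loop games with controlled diffusion, Li and Zhang \cite[Theorem 4.1]{LZ} bound $|\Omega_{ij}|$ by terms of orders $1$, $N^{-1/4}$, $N^{-1/2}$, $N^{-1}$ and $N^{-2}$. For mean-field type interactions they state a bound on $\alpha$ that does not decay \cite[Theorem 4.2]{LZ}. An upper bound cannot decide whether $\alpha$ itself stays positive, and their concluding section poses lower bounds as an open problem.

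\paragraph{Motivations and Contributions.}
We work with the dynamics of \cite{LZ}. Let $\alpha_N(\eps)$ be the minimal $\alpha$ over \emph{all} potential functions when the policies range over the ball $\A(\eps)$ of (\ref{ball}), in which derivatives in each population variable are at most $\eps/N$. Let $\kappa$ be the strength of the interaction in the coefficients.
\begin{itemize}
\item Under the regularity assumptions of \cite{LZ} and a fourth moment bound, feedback contributes to $\Omega_{ij}$ only through terms with the factors $N^{-1}$ and $N^{-2}$ (Theorem \ref{the1}).
\item Suppose also that the initial states are independent and that the costs split into a common part, a private part and a remainder of size $\rho\to0$. The cost hypotheses of \cite[Theorem 4.2]{LZ} imply such a splitting. Let $D_N$ be the largest average amount by which the players can change their own private costs. For $\eps\le1$, Theorem \ref{the2} gives
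\[
\eps\,(cD_N^8-CN^{-1/2})-C\rho\ \le\ \alpha_N(\eps)\ \le\ \alpha_N(0)+C(\eps+\rho),\qquad \alpha_N(0)\le C(\kappa+\rho).
\]
For every $\eps>0$, $\alpha_N(\eps)\to0$ if and only if $D_N\to0$. We also identify $\lim_{\eps\to\infty}\limsup_N\alpha_N(\eps)$ exactly (Corollary \ref{cor}).
\item If moreover the players are identical and interact through the empirical measure of the states, then $\alpha_N(\eps)$ and $D_N$ converge, and $D_\infty-C\eps^{-1/9}\le\alpha_\infty(\eps)\le D_\infty$ (Theorem \ref{the3}). The error $D_\infty$ is achieved by the common cost alone. So under strong feedback, no potential does asymptotically better than one that ignores the private costs.
\end{itemize}
The first item follows the sensitivity method of \cite{GLZ}, where estimates with these powers of $N$ appear for uncontrolled diffusions. The other two are the main contribution. They rest on long cycles of deviations in which one group of players sends a signal through its average state and another group reads it.

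\paragraph{An introductory illustrative example.}
Let
\[
\dd X_{t,i}=u_{t,i}\,\dd t+(1+u_{t,i})\,\dd W^i_t,\qquad X_{0,i}=0,\qquad V_i=\tfrac12\,\E\int_0^Tu_{t,i}^2\,\dd t .
\]
These are $N$ unrelated control problems. The sum $\sum_iV_i$ is an exact potential for open-loop controls, and also for policies that use only the player's own state. Yet Theorem \ref{the2} gives $c\eps\le\alpha_N(\eps)\le C\eps$ for all $\eps\in[0,1]$ and all $N\ge N_0$, with $N_0$ independent of $\eps$.

Section \ref{sect2} contains the setting and Section \ref{sect3} two representation formulas. The results are stated in Section \ref{sect4} and proved in Section \ref{sect5}. Section \ref{sect6} concludes, and Appendix \ref{APP} proves the technical lemmas.

\section{Preliminaries}\label{sect2}

\paragraph{Notation.}
Let $I_N=\{1,\dots,N\}$. For $a=(a_h)_{h\in I_N}$ put $\av a=N^{-1}\sum_h|a_h|$. A filtered probability space satisfying the usual conditions carries an $N$-dimensional Brownian motion $(W^i)$ on $[0,T]$ and $\mathcal F_0$-measurable real initial states $\xi_i$. We write $\|\cdot\|_r$ for the norm of $L^r(\mathbb P)$, $\|\cdot\|_{\mathcal H^r}$ for that of $L^r(\dd t\otimes\mathbb P)$, and $\delta_{hi}$ for the Kronecker symbol.

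For $R>0$ and $\eps\ge0$, let $\Pi(R,\eps)$ be the set of measurable $\varphi:[0,T]\times\R\times\R^N\to\R$ that are $C^2$ in $(x,y)$ and satisfy
\[
|\varphi_t(0,0)|,\ |\partial_x\varphi|,\ |\partial^2_{xx}\varphi|\le R,\qquad
|\partial_{y_j}\varphi|,\ |\partial^2_{xy_j}\varphi|,\ |\partial^2_{y_jy_j}\varphi|\le\frac\eps N,\qquad
|\partial^2_{y_jy_k}\varphi|\le\frac\eps{N^2}\quad(j\ne k).
\]
The policy space of \cite{LZ} is the union of these balls. We fix $R$ and put
\begin{equation}\label{ball}
\A(\eps)=\{\varphi\in\Pi(R,\eps):\ |\varphi_t(0,y)|\le R\ \text{ for all }t,y\}.
\end{equation}
Every $\varphi\in\A(\eps)$ satisfies $|\varphi|\le R(1+|x|)$. Thus increasing $\eps$ allows stronger feedback but not larger controls. The policies in $\A(0)=\Pi(R,0)$ do not depend on $y$ and are called \emph{distributed}.

Fix $\theta\in[0,1]$; the model of \cite{LZ} has $\theta=1$. A profile $\phi=(\phi_i)_{i\in I_N}$ generates $\X=\X^\phi$ and $\mathbf u=\mathbf u^\phi$ through
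\begin{equation}\label{sde}
\dd X_{t,i}=[b_{t,i}(X_{t,i},\X_t)+u_{t,i}]\,\dd t+[\sigma_{t,i}(X_{t,i},\X_t)+\theta u_{t,i}]\,\dd W^i_t,\qquad u_{t,i}=\phi_{t,i}(X_{t,i},\X_t),
\end{equation}
with $X_{0,i}=\xi_i$. Player $i$ pays
\begin{equation}\label{cost}
V_i(\phi)=\E\Big[\int_0^Tf_{t,i}(\X_t,\mathbf u_t)\,\dd t+g_i(\X_T)\Big].
\end{equation}
Write $z_h=(x_h,u_h)$, and $\partial_h$ for the gradient in $z_h$. Put $\Delta^f_{ij}=f_i-f_j$ and $\Delta^g_{ij}=g_i-g_j$.

\begin{enumerate}
\item[\textbf{(A1)}] \textbf{[Dynamics]} There are $K>0$ and $\kappa\in[0,K]$ such that $b_i,\sigma_i\in\Pi(K,\kappa)$ and $\|\xi_i\|_4\le K$ for all $i$.
\item[\textbf{(A2)}] \textbf{[Costs]} The functions $f_i,g_i$ are measurable and $C^2$ in $z$, with bounded second derivatives. Both $f_{t,i}(0)$ and $\nabla f_{t,i}(0)$ are bounded in $t$.
\item[\textbf{(A3)}] \textbf{[Mean-field type structure]} The $\xi_i$ are independent, and
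\[
f_i=f_0+F_i+\tilde F_i,\qquad g_i=g_0+G_i+\tilde G_i .
\]
Here $F_i,G_i,\tilde F_i,\tilde G_i$ are measurable, $C^1$ in $z$, and bounded at $z=0$. For some $\rho\ge0$, with $\Gamma_{ih}=1+|z_i|+|z_h|+\av z$,
\[
|\partial_hF_i|+|\partial_hG_i|\le K\Big(\delta_{hi}+\frac\kappa N\Big)\Gamma_{ih},\qquad
|\partial_h\tilde F_i|+|\partial_h\tilde G_i|\le\rho\,\Gamma_{ih}.
\]
\end{enumerate}
Under (A3) the cost splits accordingly as $V_i=V_0+J_i+\tilde J_i$. We call $J_i$ the \emph{private cost}. No bound uniform in $N$ is imposed on the common part.

Throughout, $\lambda=\kappa+\eps$. The positive constants $c,C$ depend only on $T,K,R$. The constants $C_\eps$ may also depend on $\eps$ and are nondecreasing in it, so $C_\eps\le C$ for $\eps\le1$.

\begin{definition}
Given policy sets $\A_i$ and costs $U_i$, a \emph{move} of player $i$ is a pair of profiles $\phi\to\phi'$ with $\phi_{-i}=\phi'_{-i}$. Its \emph{weight} is $U_i(\phi')-U_i(\phi)$. A function $\Phi$ is an \emph{$\alpha$-potential} if $\Phi(\phi')-\Phi(\phi)$ is within $\alpha$ of the weight of every move. The \emph{minimal $\alpha$} is the infimum of the $\alpha$ for which an $\alpha$-potential exists. When all $\A_i=\A(\eps)$, we denote it by $\alpha_N(\eps)$ for the costs $V_i$ and by $\alpha^J_N(\eps)$ for the costs $J_i$.
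\end{definition}
Enlarging the policy sets cannot decrease the minimal $\alpha$.

\begin{definition}
The \emph{stake} of player $i$ at a distributed profile $\psi\in\A(0)^N$ is
\[
D_i(\psi)=\sup_{\chi,\chi'\in\A(0)}\big[J_i(\chi',\psi_{-i})-J_i(\chi,\psi_{-i})\big].
\]
For $p\in(0,1]$ put
\[
D_N[p]=\sup_{\psi\in\A(0)^N}\ \max_{\mathcal R\subset I_N,\ |\mathcal R|=\lceil pN\rceil}\ \frac1{|\mathcal R|}\sum_{i\in\mathcal R}D_i(\psi),\qquad D_N=D_N[1].
\]
\end{definition}
These numbers do not depend on $\eps$. The function $D_N[p]$ is nonincreasing in $p$, and $D_N\le D_N[p]\le D_N/p$.

\section{Representation of $\alpha$ and of $\Omega_{ij}$}\label{sect3}

A \emph{cycle} is a finite sequence of moves that returns to its first profile. The next lemma is the usual duality between potentials and mean cycle weights (cf.\ \cite{Karp}). For $\alpha=0$ it is the criterion of \cite{MS}.

\begin{lemma}\label{cyc}
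The minimal $\alpha$ equals the supremum, over all cycles, of the mean weight of the moves in the cycle.
\end{lemma}

\paragraph{Proof.}
Call the supremum $a$. The increments of a potential cancel along a cycle, so the minimal $\alpha$ is at least $a$. Suppose $a<\infty$ and fix a profile $\phi^\circ$. Let $\Phi(\phi)$ be the infimum of $\sum(\text{weight}+a)$ over sequences of moves from $\phi^\circ$ to $\phi$. Reversing a cycle shows that this sum is nonnegative on cycles. Closing all the sequences by one fixed return path therefore shows that $\Phi(\phi)$ is finite. For every move, $\Phi(\phi')-\Phi(\phi)\le\text{weight}+a$. The reverse move gives $\Phi(\phi')-\Phi(\phi)\ge\text{weight}-a$. \done

\medskip
Next we recall the sensitivity processes from \cite[Section 3]{LZ}; the factor $\theta$ plays no role in their derivation. Fix $\phi$, players $i\ne j$ and directions $\phi_i',\phi_j''$. A coefficient or policy of player $h$ is viewed as the function $\mathbf x\mapsto\varphi_t(x_h,\mathbf x)$, and $\nabla,\nabla^2$ are its derivatives at $\X_t$. The first-order processes solve
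\begin{equation}\label{Y}
\dd Y^i_h=(\nabla b_h\cdot Y^i+v^i_h)\,\dd t+(\nabla\sigma_h\cdot Y^i+\theta v^i_h)\,\dd W^h,\qquad v^i_h=\nabla\phi_h\cdot Y^i+\delta_{hi}\phi_i',
\end{equation}
and likewise for $(Y^j,v^j)$ with $\phi_j''$. The second-order processes solve
\begin{equation}\label{Z}
\begin{aligned}
\dd Z_h&=(\nabla b_h\cdot Z+\nabla^2b_h[Y^i,Y^j]+\omega_h)\,\dd t+(\nabla\sigma_h\cdot Z+\nabla^2\sigma_h[Y^i,Y^j]+\theta\omega_h)\,\dd W^h,\\
\omega_h&=\nabla\phi_h\cdot Z+\nabla^2\phi_h[Y^i,Y^j]+\delta_{hi}\nabla\phi_i'\cdot Y^j+\delta_{hj}\nabla\phi_j''\cdot Y^i .
\end{aligned}
\end{equation}
The processes $Y^i,Y^j,Z$ start from zero. The asymmetry
\[
\Omega_{ij}=\frac{\delta^2V_i}{\delta\phi_i\delta\phi_j}(\phi;\phi_i',\phi_j'')-\frac{\delta^2V_j}{\delta\phi_j\delta\phi_i}(\phi;\phi_j'',\phi_i')
\]
is then given by the chain rule:
\begin{equation}\label{Om}
\Omega_{ij}=\E\Big[\int_0^T\!\big(\nabla^2\Delta^f_{ij}[(Y^i,v^i),(Y^j,v^j)]+\nabla\Delta^f_{ij}\cdot(Z,\omega)\big)\dd t+\nabla^2\Delta^g_{ij}[Y^i_T,Y^j_T]+\nabla\Delta^g_{ij}\cdot Z_T\Big].
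\end{equation}
These formulas are used only for Theorem \ref{the1}.

\section{Main results}\label{sect4}

We begin with three estimates, which are proved in Appendix \ref{APP}. Assumptions (A1)--(A2) are always in force.

\begin{lemma}\label{lin}
Let $r\in\{2,4\}$. Suppose that $S_{0,h}=0$, $\sup_t\|S_{t,h}\|_r<\infty$ and $\dd S_h=A_h\,\dd t+B_h\,\dd W^h$ for $h\in I_N$, where
$|A_h|+|B_h|\le C(|S_h|+\lambda\av S+|\mathfrak f_h|)$. Then, with $a_h=\|\mathfrak f_h\|_{\mathcal H^r}$,
\[
\sup_{t\le T}\|S_{t,h}\|_r\le C_\eps(a_h+\lambda\av a).
\]
\end{lemma}

\begin{lemma}\label{stab}
Let $\phi\in\Pi(R,\eps)^N$.

(a) We have $\sup_{t,h}(\|X^\phi_{t,h}\|_4+\|u^\phi_{t,h}\|_4)\le C_\eps$. If $\phi\in\A(\eps)^N$, the bound is $C$.

(b) Assume (A3). Let $(\X',\mathbf u')$ be progressively measurable, with $\X'_0=\xi$, $\|X'_{t,h}\|_2+\|u'_{t,h}\|_2\le C_\eps$ and
\[
\dd X'_h=[b_h(X'_h,\X')+u'_h+e_h]\,\dd t+[\sigma_h(X'_h,\X')+\theta u'_h+e'_h]\,\dd W^h .
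\]
Let $J_i',\tilde J_i'$ be the costs along $(\X',\mathbf u')$, and $a_h=\big\||u'_h-\phi_h(X'_h,\X')|+|e_h|+|e'_h|\big\|_{\mathcal H^2}$. Then
\begin{gather}
\sup_t\|X^\phi_{t,i}-X'_{t,i}\|_2+\|u^\phi_i-u'_i\|_{\mathcal H^2}+|J_i(\phi)-J'_i|\le C_\eps(a_i+\lambda\av a),\label{st}\\
|\tilde J_i(\phi)-\tilde J'_i|\le C_\eps\,\rho N\av a.\notag
\end{gather}
The estimate for the states holds on every shorter time horizon with the same constant.
\end{lemma}

We call $\phi$ the \emph{reference profile} in (\ref{st}). If it is distributed and $(\X',\mathbf u')$ comes from a profile in $\A(\eps')^N$, then by part (a) the constant is $C$, whatever $\eps'$ is.

Two consequences will be used often. If $\phi,\phi'\in\Pi(R,\eps)^N$ differ in at most $m$ coordinates and $\phi_i=\phi'_i$, then
\begin{equation}\label{infl}
|J_i(\phi)-J_i(\phi')|\le C_\eps\lambda m/N .
\end{equation}
Also, a single move has $N\av a\le C_\eps$. Hence
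\begin{equation}\label{red}
D_N[p]\le C,\qquad|\alpha_N(\eps)-\alpha^J_N(\eps)|\le C_\eps\rho,
\end{equation}
because $V_0$ can be added to or subtracted from any potential. The second inequality holds for arbitrary policy sets in $\Pi(R,\eps)$.

\begin{lemma}\label{conc}
Assume (A3). Let $U=\X^\phi_t$ with $\phi\in\Pi(R,\eps)^N$, or let $U$ have $N$ independent coordinates with $\|U_j\|_4\le C_\eps$.

(a) For $H\in C^1(\R^N)$ with bounded gradient, $\|H(U)-\E H(U)\|_4\le C_\eps\sqrt N\max_j\|\partial_{y_j}H\|_\infty$.

(b) Let $\chi\in\Pi(R,\eps)$ and $\bar\chi(x)=\E\chi_t(x,U)$. If $\|\eta\|_4\le C_\eps$, where $\eta$ may depend on $U$, then $\|\chi_t(\eta,U)-\bar\chi(\eta)\|_2\le C_\eps N^{-1/2}$.

(c) For $\phi\in\A(\eps)^N$, the \emph{frozen profile} $\bar\phi_{t,i}(x)=\E\phi_{t,i}(x,\X^\phi_t)$ belongs to $\A(0)^N$, and
\[
\sup_t\|X^\phi_{t,i}-X^{\bar\phi}_{t,i}\|_2+|J_i(\phi)-J_i(\bar\phi)|\le C_\eps N^{-1/2}.
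\]
\end{lemma}

\begin{theorem}\label{the1}
Assume (A1)--(A2). Fix $i\ne j$ and put
\[
M_{hk}=\|\partial^2_{hk}\Delta^f_{ij}\|_\infty+\|\partial^2_{hk}\Delta^g_{ij}\|_\infty,\qquad
M_h=\sup_t|\partial_h\Delta^f_{t,ij}(0)|+|\partial_h\Delta^g_{ij}(0)|+\sum_kM_{hk}.
\]
For all $\phi\in\Pi(R,\eps)^N$ and $\phi_i',\phi_j''\in\Pi(R,\eps)$,
\[
|\Omega_{ij}|\le C_\eps\Big(M_{ij}+\frac\lambda N(M_i+M_j)+\frac\lambda{N^2}\sum_hM_h\Big).
\]
\end{theorem}

\begin{remark}
In \cite[Theorem 4.1]{LZ}, the derivatives of $\Delta^f_{ij}$ in $u_i$ and $u_j$ carry a factor of order one, and those in the other controls a factor $N^{-1/2}$. Here the factors are $\lambda/N$ and $\lambda/N^2$. The gain matters because the bound of \cite{GLZ} on $\alpha$ sums $|\Omega_{ij}|$ over $j$.
\end{remark}

\subsection{Mean-field type interactions}

For a suitable $L$ and some $\beta>1/2$, the cost hypotheses of \cite[Theorem 4.2]{LZ} imply that each $\Delta\in\{\Delta^f_{t,ij},\Delta^g_{ij}\}$ satisfies
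\begin{equation}\label{LZc}
|\partial_h\Delta(0)|+\|\partial^2_{hh}\Delta\|_\infty\le L\mathbf 1_{h\in\{i,j\}}+LN^{-\beta},\qquad\|\partial^2_{hk}\Delta\|_\infty\le LN^{-2\beta}\quad(h\ne k).
\end{equation}
Theorem \ref{the1} then gives $|\Omega_{ij}|\le C_\eps L(\lambda+N^{1-2\beta})/N$. The next lemma, also proved in the Appendix, shows that such costs are covered by (A3).

\begin{lemma}\label{split}
If (\ref{LZc}) holds and $K\ge4L$, then the costs have the splitting in (A3) with $\rho=4LN^{-\min(1,\,2\beta-1)}$.
\end{lemma}

Assumption (A3) also allows private costs such as $(x_i-N^{-1}\sum_kx_k)^2$, which (\ref{LZc}) excludes.

\begin{theorem}\label{the2}
Assume (A1)--(A3).

(i) For $\eps\in[0,1]$,
\begin{equation}\label{two}
\eps\,(cD_N^8-CN^{-1/2})-C\rho\ \le\ \alpha_N(\eps)\ \le\ \alpha_N(0)+C(\eps+\rho),
\end{equation}
and $\alpha_N(0)\le C(\kappa+\rho)$. The bounds (\ref{two}) also hold for the minimal $\alpha$ of any policy sets with $\A(\eps)\subset\A_i\subset\Pi(R,\eps)$.

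(ii) For $\eps\ge0$ and $p\in(0,1]$,
\[
\alpha_N(\eps)\le D_N[p]+C_\eps(p+N^{-1/2}+\rho).
\]

(iii) For $p\in(0,1]$ and $\eps\ge Cp^{-9}$,
\[
\alpha_N(\eps)\ge D_N[p]-Cp-C_\eps(N^{-1/2}+\rho).
\]
\end{theorem}

\begin{corollary}\label{cor}
Consider a sequence of games satisfying (A1)--(A3) with the same $T,K,R$ and with $\rho=\rho_N\to0$.

(a) For each fixed $\eps>0$, $\alpha_N(\eps)\to0$ if and only if $D_N\to0$.

(b) If $\liminf_ND_N>0$, there are $c'>0$ and $N_0$ such that, for all $N\ge N_0$ and $\eps\in[0,1]$,
\[
c'\,(\alpha_N(0)+\eps+\rho_N)\le\alpha_N(\eps)+\rho_N\le C\,(\alpha_N(0)+\eps+\rho_N).
\]

(c) $\displaystyle\lim_{\eps\to\infty}\limsup_{N\to\infty}\alpha_N(\eps)=\lim_{p\downarrow0}\limsup_{N\to\infty}D_N[p]$.
\end{corollary}

\paragraph{Proof.}
Recall that $\alpha_N$ is nondecreasing in $\eps$. In (a), necessity follows from (i) at $\min(\eps,1)$, and sufficiency from (ii) and $D_N[p]\le D_N/p$. Part (b) follows from (i) and $\alpha_N(\eps)\ge\alpha_N(0)$. For (c), let $N\to\infty$ and then $p\downarrow0$ in (ii). In (iii), let $N\to\infty$, then $\eps\to\infty$, and then $p\downarrow0$. \done

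\begin{example}
In \cite[Example 4.1]{LZ} the costs are $f_i=f_0+c_i(u_i)+\tilde f_i$ and $g_i=g_0+\tilde g_i$. The last terms are smooth functions of the empirical measure, with $|\partial_h\tilde f_i|+|\partial_h\tilde g_i|=O(\Gamma_{ih}/N)$, and $|c_i'(u)|\le K(1+|u|)$. Take the dynamics (\ref{sde}) with independent initial states. Then (A3) holds with $F_i=c_i$, $G_i=0$ and $\rho=O(1/N)$. Constant policies give
\[
D_N\ge\frac TN\sum_i\Big(\max_{[-R,R]}c_i-\min_{[-R,R]}c_i\Big).
\]
If the right side is bounded away from zero, then $\liminf_N\alpha_N(\eps)>0$ for every $\eps>0$. So the failure of decay that \cite{LZ} describes as possible does occur, for every choice of potential.
\end{example}

\begin{example}
The terms $\kappa$ and $\rho$ cannot be dropped from the upper bound $C(\kappa+\eps+\rho)$. Let $N$ be even, $\kappa>0$, $\xi_i=\sigma_i=g_i=0$ and $b_i=\kappa N^{-1}\sum_ky_k$. Let $f_i=x_iu_i$ for $i\le N/2$ and $f_i=0$ otherwise, so that (\ref{LZc}) holds for every $\beta$. For constant policies $a_k$ with mean $\bar a$, and $i\le N/2$,
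\[
V_i=\tfrac12T^2a_i^2+Ba_i\bar a,\qquad B=\int_0^T\Big(\frac{e^{\kappa t}-1}\kappa-t\Big)\dd t\ge\frac{\kappa T^3}6 .
\]
For $i\le N/2<j$ and directions equal to $1$ we get $\Omega_{ij}=B/N$. Thus the order $\lambda/N$ in Theorem \ref{the1} is attained.

Start with the first half of the players at $-R$ and the second half at $R$. Flip the signs in the first half one at a time, then in the second half, then in the first half in reverse order, and then in the second half. The $2N$ moves have total weight $NBR^2$, so $\alpha_N(0)\ge\kappa R^2T^3/12$. The limiting bound stated after \cite[Theorem 4.2]{LZ} is proportional to $\sqrt\eps$, and therefore cannot hold with a constant that stays bounded as $\eps\downarrow0$.

If instead $b_i=0$ and $f_i=N^{-2\beta}u_i\sum_{k>N/2}u_k$ for $i\le N/2$, the same cycle gives $\alpha_N(0)\ge TR^2N^{1-2\beta}/2$. For $\beta\le1$ this is the order of $\rho$ in Lemma \ref{split}.
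\end{example}

\subsection{Identical players}

Let $\mu_y=N^{-1}\sum_k\delta_{y_k}$. Let $W_1$ be the Wasserstein distance on probability measures on $\R$ with finite first absolute moment $|\mu|$.
\begin{enumerate}
\item[\textbf{(A4)}] \textbf{[Identical players]} The $\xi_i$ have a common law, and
\[
b_{t,i}(x,y)=b_t(x,\mu_y),\quad\sigma_{t,i}(x,y)=\sigma_t(x,\mu_y),\quad F_{t,i}(z)=F_t(z_i,\mu_x),\quad G_i(x)=G(x_i,\mu_x).
\]
This law, $\theta$ and the measurable functions $b,\sigma,F,G$ do not depend on $N$. The functions $b_t,\sigma_t$ are $K$-Lipschitz in $(x,\mu)$ for $W_1$. Each $H\in\{F_t,G\}$ satisfies
\[
|H(w,\mu)-H(w',\mu')|\le K(1+|w|+|w'|+|\mu|+|\mu'|)\,(|w-w'|+W_1(\mu,\mu')).
\]
\end{enumerate}
The policies are not required to be symmetric in $y$.

\begin{theorem}\label{the3}
Assume (A1)--(A4) for all $N$, with the same $T,K,R$ and with $\rho_N\to0$. Then $D_\infty=\lim_ND_N$ exists, and $\alpha_\infty(\eps)=\lim_N\alpha_N(\eps)$ exists for every $\eps\ge0$. For $\eps>0$,
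\[
\max\big\{cD_\infty^8\min(\eps,1),\ D_\infty-C\eps^{-1/9}\big\}\ \le\ \alpha_\infty(\eps)\ \le\ \min\big\{\alpha_\infty(0)+C\eps,\ D_\infty\big\}.
\]
\end{theorem}

\begin{remark}
By (\ref{clstake}) and (\ref{sym}) below, the common cost $V_0$ is a $(D_\infty+o(1))$-potential. The theorem shows that no potential improves on it by more than $C\eps^{-1/9}$ in the limit. When $V_0=0$, every profile is a $(D_\infty+o(1))$-NE, so the $\alpha$-NE guarantee becomes uninformative as $\eps\to\infty$.
\end{remark}

\section{Proofs of Theorems \ref{the1}, \ref{the2} and \ref{the3}}\label{sect5}

\subsection{Proof of Theorem \ref{the1}}

Put
\[
d^i_h=\delta_{hi}+\frac\lambda N,\qquad d^{ij}_h=\frac\lambda N\Big(\delta_{hi}+\delta_{hj}+\frac1N\Big).
\]
Then $\sum_hd^i_h=1+\lambda$ and $\sum_hd^{ij}_h=3\lambda/N$. Since $i\ne j$, we also have $d^i_hd^j_h\le C_\eps d^{ij}_h$. A coefficient, policy or direction $\varphi$ of player $h$, viewed as a function of $\mathbf x$, satisfies
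\[
|\partial_{x_k}\varphi|\le Cd^h_k,\qquad|\partial^2_{x_kx_l}\varphi|\le C\delta_{kh}\delta_{lh}+\frac\lambda N\Big(\delta_{kh}+\delta_{lh}+\delta_{kl}+\frac1N\Big).
\]
Apply Lemma \ref{lin} to (\ref{Y}) with $r=4$ and $\mathfrak f_h=\delta_{hi}\phi_i'$. With Lemma \ref{stab}(a), this gives $\|Y^i_{t,h}\|_4+\|v^i_{t,h}\|_4\le C_\eps d^i_h$, and likewise for $j$. By the inequalities of Minkowski and H\"older,
\[
\|\nabla^2\varphi[Y^i_t,Y^j_t]\|_2\le C_\eps\Big[d^i_hd^j_h+\frac\lambda N\Big(d^i_h+d^j_h+\sum_kd^i_kd^j_k+\frac1N\Big)\Big]\le C_\eps d^{ij}_h .
\]
Moreover $\|\nabla\phi_i'\cdot Y^j_t\|_2+\|\nabla\phi_j''\cdot Y^i_t\|_2\le C_\eps\sum_kd^i_kd^j_k\le C_\eps\lambda/N$. So the forcing in the $h$-th equation of (\ref{Z}) has $L^2$ norm at most $C_\eps d^{ij}_h$. Lemma \ref{lin} with $r=2$ gives $\|Z_{t,h}\|_2+\|\omega_{t,h}\|_2\le C_\eps d^{ij}_h$.

Along $(\X,\mathbf u)$, the derivatives $\partial_h\Delta^f_{ij}$ and $\partial_h\Delta^g_{ij}$ have $L^2$ norm at most $C_\eps M_h$. Hence (\ref{Om}) yields
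\[
|\Omega_{ij}|\le C_\eps\Big(\sum_{h,k}M_{hk}d^i_hd^j_k+\sum_hM_hd^{ij}_h\Big).
\]
Expanding, and using $M_{hk}=M_{kh}$ and $\sum_kM_{hk}\le M_h$, gives the theorem. \done

\subsection{Proof of Theorem \ref{the2}: upper bounds}

By (\ref{red}) it suffices, here and below, to work with the costs $J_i$.

\paragraph{Part (i).}
On distributed profiles take $\Phi=\sum_kJ_k$. By (\ref{infl}), a move of player $i$ changes each $J_k$ with $k\ne i$ by at most $C\kappa/N$. Hence $\alpha^J_N(0)\le C\kappa$.

For $\phi\in\Pi(R,\eps)^N$ put $\phi^0_{t,i}(x)=\phi_{t,i}(x,0)$, so that $\phi^0\in\A(0)^N$. As $|\phi_i-\phi^0_i|\le\eps\av y$, (\ref{st}) gives $|J_i(\phi)-J_i(\phi^0)|\le C\eps$. If $\Phi$ is an $\alpha$-potential on $\A(0)^N$, then $\phi\mapsto\Phi(\phi^0)$ is therefore an $(\alpha+C\eps)$-potential on $\Pi(R,\eps)^N$.

\paragraph{Part (ii).}
Let $\phi\in\A(\eps)^N$, $\chi\in\A(\eps)$ and $\phi'=(\chi,\phi_{-i})$. For $h\ne i$, (\ref{st}) gives
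\[
|\bar\phi'_{t,h}(x)-\bar\phi_{t,h}(x)|\le\eps\,\E\av{\X^{\phi'}_t-\X^\phi_t}\le C_\eps/N .
\]
By Lemma \ref{conc}(c) and (\ref{st}), $J_i(\phi')$ is within $C_\eps N^{-1/2}$ of $J_i(\bar\phi'_i,\bar\phi_{-i})$. Consequently
\begin{equation}\label{clstake}
J_i(\chi',\phi_{-i})-J_i(\chi,\phi_{-i})\le D_i(\bar\phi)+C_\eps N^{-1/2}\qquad\text{for all }\chi,\chi'\in\A(\eps).
\end{equation}

Let $m=\lceil pN\rceil$ and take any cycle. Repeating it $m$ times preserves its mean weight, so we may cut it into blocks of $m$ consecutive moves. Consider a block starting at $\phi$. All its profiles differ from $\phi$ in at most $m$ coordinates. By (\ref{infl}), a move of player $i$ from $\chi$ to $\chi'$ has weight within $C_\eps m/N$ of $J_i(\chi',\phi_{-i})-J_i(\chi,\phi_{-i})$. For each player these differences telescope over the block, and at most $m$ players move. Stakes are nonnegative, so by (\ref{clstake}) the block has total weight at most
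\[
m\big(D_N[p]+C_\eps N^{-1/2}+C_\eps m/N\big).
\]
Since $m/N\le p+1/N$, Lemma \ref{cyc} proves (ii). \done

\subsection{Proof of Theorem \ref{the2}: lower bounds}

In the cycles below, a group of \emph{receivers} raise their own costs by changing policy. A group of \emph{signalers} then switch a signal, and the feedback in the receivers' policies undoes that change without any move by the receivers. The receivers can then raise their costs again. The weights of the signalers' moves nearly cancel.

\begin{proposition}\label{key}
There are $p_0\in(0,1/4]$, $n_0\in\mathbb N$ and $C_1\ge1$, depending only on $T,K,R$, with the following property. Let $\eps>0$, $1/N\le p\le p_0$ and $m=\lceil pN\rceil$. Let $q,n$ be positive integers with
\begin{equation}\label{par}
n_0q\le m,\qquad n\,\eps\,(q/N)^2p^5\ge C_1 .
\end{equation}
Then
\[
\alpha^J_N(\eps)\ge\frac{m\,(D_N[p]-Cp)}{n\,(m+n_0q)}-C_\eps\,\eps N^{-1/2}.
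\]
\end{proposition}

\paragraph{Proof.}
\emph{Step 1: the receivers.} Choose $\psi\in\A(0)^N$, a set $\mathcal R$ of $m$ players and policies $\chi^0_i,\chi^1_i\in\A(0)$ such that
\begin{equation}\label{gain}
\frac1m\sum_{i\in\mathcal R}\big[J_i(\chi^1_i,\psi_{-i})-J_i(\chi^0_i,\psi_{-i})\big]\ge D_N[p]-Cp .
\end{equation}
We modify these policies twice. Let $P(x)=p^{-1}\tanh(px)$, so that $|P'|\le1$, $|P''|\le p$ and $|P(x)-x|\le px^2$. First replace each policy $\chi$ by $(1+p)^{-1}\chi_t(P(x))$. The result lies in $\A(0)$, is bounded by $R/p$, and differs from $\chi$ by at most $Cp(1+x^2)$. Then replace $\chi^1_i$ by $\chi^0_i$ for $t<p^2T$. Each modification has $a_i\le Cp$ in (\ref{st}), by the fourth moment bound. So (\ref{gain}) still holds with a larger $C$.

Put
\[
\Lambda_i=(\chi^1_i-\chi^0_i)/n,\qquad\chi_{i,k}=\chi^0_i+k\Lambda_i\in\A(0)\qquad(0\le k\le n).
\]
Then $\Lambda_i=0$ for $t<p^2T$, and
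\begin{equation}\label{Lam}
|\Lambda_i|+|\partial_x\Lambda_i|\le\frac{4R}{np},\qquad|\Lambda_i|\le\frac{2R}n(1+|x|).
\end{equation}

\emph{Step 2: the signal.} Since $m\le2pN\le N/2$, we can choose disjoint groups $\mathcal S_1,\dots,\mathcal S_{n_0}$ of $q$ signalers each, outside $\mathcal R$. The remaining players always use $\psi$. Put $\tau=T/n_0$ and $t_l=(l-2)^+\tau$. A member of $\mathcal S_l$ is \emph{off} if she uses the policy $0$, and \emph{on} if she uses $R\mathbf 1_{t\ge t_l}$. Group $l$ will be read during $\mathcal T_l=((l-1)\tau,l\tau]$, where
\[
t/n_0\le t-t_l\le2\tau .
\]
Consider the finitely many distributed profiles in which each receiver $i$ uses one of $\chi_{i,0},\dots,\chi_{i,n}$. Such a profile has \emph{type} $0$ if all signalers are off, and type $1$ if all are on.

Let $\X$ and $\X'$ come from any profiles of types $0$ and $1$. They differ in at most $4pN$ coordinates. For $j\in\mathcal S_l$, Lemma \ref{stab}(b) on $[0,s]$ gives
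\[
\|X'_{s,j}-X_{s,j}\|_2\le C\big(\sqrt{(s-t_l)^+}+p\big),\qquad\E\av{\X'_s-\X_s}\le Cp,
\]
with $C$ independent of $n_0$. Taking expectations in (\ref{sde}), we get for $t\in\mathcal T_l$
\[
\E[X'_{t,j}-X_{t,j}]\ge R(t-t_l)-C(t-t_l)^{3/2}-Cpt .
\]
Fix $n_0$ so that $C\sqrt{2\tau}\le R/2$. Then fix $p_0\le1/4$ so that $Cp_0\le c_0:=R/(4n_0)$. The right side is now at least $c_0t$.

For $t\in\mathcal T_l$ let $S_t(y)=q^{-1}\sum_{j\in\mathcal S_l}y_j$. Let $\underline S(t)$ be the maximum of $\E S_t(\X_t)$ over profiles of type $0$; it is measurable in $t$. We have shown that
\begin{equation}\label{gap}
\E S_t(\X_t)\le\underline S(t)\ \text{ for type }0,\qquad\E S_t(\X_t)\ge\underline S(t)+c_0t\ \text{ for type }1 .
\end{equation}

\emph{Step 3: policies that read the signal.} Fix a smooth $\Theta:\R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
\[
\zeta_t(y)=\mathbf 1_{t\ge p^2T}\,\Theta\Big(\frac{S_t(y)-\underline S(t)}{c_0t}\Big),\qquad
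\phi^+_{i,k}=\chi_{i,k-1}+\zeta\Lambda_i,\qquad\phi^-_{i,k}=\chi_{i,k}-\zeta\Lambda_i .
\]
For fixed $t,y$, the policies $\phi^\pm_{i,k}$ are convex combinations of $\chi_{i,k-1}$ and $\chi_{i,k}$. They therefore satisfy all the constraints involving $R$. We have $|\partial_{y_j}\zeta|\le C/(qp^2)$ and $|\partial^2_{y_jy_l}\zeta|\le C/(qp^2)^2$. By (\ref{Lam}) and (\ref{par}), for $C_1$ large enough,
\begin{equation}\label{adm}
|\partial_{y_j}\phi^\pm_{i,k}|+|\partial^2_{xy_j}\phi^\pm_{i,k}|\le\frac C{nqp^3}\le\frac\eps N,\qquad
|\partial^2_{y_jy_l}\phi^\pm_{i,k}|\le\frac C{nq^2p^5}\le\frac\eps{N^2}.
\end{equation}
Thus $\phi^\pm_{i,k}\in\A(\eps)$.

For $k=1,\dots,n$, the $k$-th cycle starts with all signalers off and each receiver at $\phi^+_{i,k}$. It has four phases:
\begin{enumerate}
\item[(1)] the receivers move to $\phi^-_{i,k}$, in increasing order of $i$;
\item[(2)] the signalers switch on, in increasing order;
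\item[(3)] the receivers move back to $\phi^+_{i,k}$, in increasing order;
\item[(4)] the signalers switch off, in decreasing order.
\end{enumerate}
Each cycle has $2(m+n_0q)$ moves.

\emph{Step 4: the receivers' weights.} Let $\iota=0$ in phase (1) and $\iota=1$ in phase (3). For a profile $\phi$ in one of these phases, let $\phi^\sharp$ be obtained by replacing $\zeta$ with $\iota$. It has type $\iota$. In \emph{both} phases, the move of receiver $i$ becomes a move from $\chi_{i,k-1}$ to $\chi_{i,k}$.

Let $\X=\X^{\phi^\sharp}$ and $t\ge p^2T$. By (\ref{gap}), $\zeta_t(\E\X_t)=\iota$. Lemma \ref{conc}(a), applied to the distributed profile $\phi^\sharp$, gives
\[
\|\zeta_t(\X_t)-\iota\|_2\le Cp^{-2}\|S_t(\X_t)-\E S_t(\X_t)\|_2\le\frac{C\sqrt N}{qp^2}.
\]
So along $\X$ the policies of $\phi$ and $\phi^\sharp$ differ in $\mathcal H^2$ by at most $C\sqrt N/(nqp^3)\le C\eps N^{-1/2}$, by (\ref{Lam}) and (\ref{adm}). Now (\ref{st}) with reference profile $\phi$ yields
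\begin{equation}\label{shadow}
|J_i(\phi)-J_i(\phi^\sharp)|\le C_\eps\,\eps N^{-1/2}.
\end{equation}

Fix $i\in\mathcal R$ and $\iota$. Let $\psi^k$ be the value of $\phi^\sharp_{-i}$ when $i$ moves in the corresponding phase of the $k$-th cycle. In $\psi^k$, the receivers $j<i$ use $\chi_{j,k}$ and the receivers $j>i$ use $\chi_{j,k-1}$. Hence $\psi^{k+1}$ differs from $\psi^k$ only by $\Lambda_j$ in the coordinates $j\in\mathcal R\setminus\{i\}$. The second bound in (\ref{Lam}) and (\ref{st}) give
$|J_i(\chi_{i,k},\psi^k)-J_i(\chi_{i,k},\psi^{k+1})|\le Cp/n$. Summation by parts, followed by (\ref{infl}), shows that
\begin{align*}
\sum_{k=1}^n\big[J_i(\chi_{i,k},\psi^k)-J_i(\chi_{i,k-1},\psi^k)\big]
&\ge J_i(\chi^1_i,\psi^n)-J_i(\chi^0_i,\psi^1)-Cp\\
&\ge J_i(\chi^1_i,\psi_{-i})-J_i(\chi^0_i,\psi_{-i})-Cp .
\end{align*}
Sum over $i$ and $\iota$, and use (\ref{gain}) and (\ref{shadow}). The receivers' moves in the $n$ cycles have total weight at least
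\[
2m(D_N[p]-Cp)-C_\eps\,\eps\,nmN^{-1/2}.
\]

\emph{Step 5: the signalers' weights.} In each profile of phases (2) and (4) of the $k$-th cycle, replace the policy of every receiver $i$ by $\chi_{i,k}$. This changes it pointwise by at most $|\Lambda_i|$. Apply (\ref{st}) with the new, distributed profile as reference. For a signaler $j$ we have $a_j=0$ and $\av a\le Cp/n$. So $J_j$ changes by at most $Cp/n$, with $C$ independent of $\eps$. After the replacement, phase (4) is phase (2) reversed, and their weights cancel exactly. The signalers' moves in the $n$ cycles therefore have total weight at least $-Cn_0qp\ge-Cmp$.

By Lemma \ref{cyc}, the total weight of the $n$ cycles is at most $2n(m+n_0q)\,\alpha^J_N(\eps)$. Comparing with Steps 4 and 5 proves the proposition. \done

\paragraph{Part (i).}
We may assume $\eps\in(0,1]$ and $D_N>0$. Since $D_N\le C$, we can take $p=c_1D_N$ with $c_1$ so small that $p\le p_0$ and that $Cp\le D_N/2$ in Proposition \ref{key}. If $pN<n_0$, then $D_N\le C/N$ and the claimed lower bound is nonpositive. Otherwise take
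\[
q=\lfloor m/n_0\rfloor\ge\frac{pN}{2n_0},\qquad n=\Big\lceil\frac{4n_0^2C_1}{\eps p^7}\Big\rceil\le\frac C{\eps p^7}.
\]
Then (\ref{par}) holds. As $D_N[p]\ge D_N$,
\[
\alpha^J_N(\eps)\ge\frac{D_N}{4n}-C\eps N^{-1/2}\ge\eps\,(cD_N^8-CN^{-1/2}).
\]
The bound extends to larger policy sets by monotonicity.

\paragraph{Part (iii).}
Suppose $\eps\ge4n_0^2C_1p^{-9}$. If $p>p_0$, the claim follows from $D_N[p]\le C$ by enlarging $C$. If $p^2N<n_0$, then $N^{-1/2}\ge c\eps^{-1/9}$, and it follows by enlarging $C_\eps$. Otherwise take $n=1$ and $q=\lfloor pm/n_0\rfloor\ge p^2N/(2n_0)$. Then (\ref{par}) holds and $m/(m+n_0q)\ge1-p$. Proposition \ref{key} gives $\alpha^J_N(\eps)\ge D_N[p]-Cp-C_\eps N^{-1/2}$. \done

\subsection{Proof of Theorem \ref{the3}}

We first show that
\begin{equation}\label{mono}
\alpha^J_N(\eps)\le\alpha^J_{N'}(\eps)+C_\eps N^{-1/2}\qquad\text{for all }N'\ge N^2 .
\end{equation}

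\emph{Step 1: lifting policies.} Let $k=\lfloor N'/N\rfloor$. Label $kN$ players of the larger game by $(i,l)\in I_N\times I_k$. The others, fewer than $N$, use the policy $0$. Put $\vartheta=(kN/N')^2\ge1-2/N$. For a policy $\varphi\in\A(\eps)$ of the $N$-player game, define
\[
\varphi^\uparrow_t(x,y)=\vartheta\,k^{-N}\sum_{l_1,\dots,l_N\in I_k}\varphi_t\big(x,(y_{(j,l_j)})_{j\in I_N}\big).
\]
Each variable $y_{(j,l)}$ occurs in a fraction $1/k$ of the terms. Two distinct variables occur together in a fraction at most $1/k^2$. Since $\vartheta/(kN)\le1/N'$ and $\vartheta/(kN)^2=1/N'^2$, the policy $\varphi^\uparrow$ belongs to the set $\A(\eps)$ of the $N'$-player game. Let $\phi^\uparrow$ be the profile in which player $(i,l)$ uses $\phi^\uparrow_i$.

\emph{Step 2: comparing costs.} We claim that
\begin{equation}\label{lift}
|J_{(i,l)}(\phi^\uparrow)-J_i(\phi)|\le C_\eps N^{-1/2}.
\end{equation}
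We use Sznitman's coupling \cite{Sz}. Consider
\[
\dd\hat X_i=[b_t(\hat X_i,\nu_t)+\bar\phi_{t,i}(\hat X_i)]\,\dd t+[\sigma_t(\hat X_i,\nu_t)+\theta\bar\phi_{t,i}(\hat X_i)]\,\dd W^i,\qquad\nu_t=\frac1N\sum_i\mathrm{Law}(\hat X_{t,i}),
\]
with $\hat X_{0,i}=\xi_i$. This McKean--Vlasov system has Lipschitz coefficients, so it has a unique solution. Its coordinates are independent, and $\|\hat X_{t,i}\|_4\le C$ by Gronwall's lemma. Let $\hat J_i$ be the private cost of $(\hat X_i,\bar\phi_i(\hat X_i))$, computed with $\nu_t$ in place of the empirical measure.

If $U_1,\dots,U_n$ are independent with $\|U_j\|_4\le C$, and $\nu$ is the average of their laws, then
\begin{equation}\label{emp}
\|W_1(\mu_U,\nu)\|_2\le\int_\R\big(\mathrm{Var}\,\mu_U((-\infty,x])\big)^{1/2}\dd x\le\frac C{\sqrt n}\int_\R\frac{\dd x}{1+x^2}.
\end{equation}
Hence $\hat\X$ satisfies the hypotheses of Lemma \ref{stab}(b), with reference profile $\bar\phi$ and $a_h\le CN^{-1/2}$. With Lemma \ref{conc}(c) and (A4), we obtain
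\begin{equation}\label{hat}
|J_i(\phi)-\hat J_i|+\sup_{t,x}|\E\phi_{t,i}(x,\hat\X_t)-\bar\phi_{t,i}(x)|\le C_\eps N^{-1/2}.
\end{equation}
For the second term we used the bound $\eps\,\E\av{\hat\X_t-\X^\phi_t}$.

In the larger game, let $X'_{(i,l)}$ solve the equation of $\hat X_i$ with the same flow $\nu$ and with the initial state and noise of player $(i,l)$. Put $u'_{(i,l)}=\bar\phi_i(X'_{(i,l)})$. Do the same for the remaining players with control $0$. By (\ref{emp}) and $N/N'\le1/N$, we have $\|W_1(\mu_{\X'_t},\nu_t)\|_2\le CN^{-1/2}$. Each vector $(X'_{t,(j,l_j)})_{j\in I_N}$ has the law of $\hat\X_t$. Applying Lemma \ref{conc}(b) and (\ref{hat}) to each term of $\phi^\uparrow_i$ gives
\[
\|\phi^\uparrow_{t,i}(X'_{t,(i,l)},\X'_t)-u'_{t,(i,l)}\|_2\le C_\eps N^{-1/2}.
\]
Lemma \ref{stab}(b) with reference profile $\phi^\uparrow$, and (A4), now give $|J_{(i,l)}(\phi^\uparrow)-\hat J_i|\le C_\eps N^{-1/2}$. This proves (\ref{lift}).

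\emph{Step 3: lifting cycles.} Replace each move $\phi\to\phi'$ of player $i$ in a cycle by $k$ moves of the players $(i,1),\dots,(i,k)$, leading from $\phi^\uparrow$ to $\phi'^\uparrow$. The intermediate profiles differ from both endpoints in at most $k\le N'/N$ coordinates. By (\ref{infl}) and (\ref{lift}), each new weight is within $C_\eps N^{-1/2}$ of the old one. Lemma \ref{cyc} gives (\ref{mono}).

The sequence $\alpha^J_N(\eps)$ is bounded, by the proof of Theorem \ref{the2}(ii). By (\ref{mono}) its upper limit is at most its lower limit. With (\ref{red}), this shows that $\alpha_\infty(\eps)$ exists.

\emph{Step 4: the bounds.} By symmetry, $D_j(\psi)$ is the stake of player $i$ at the profile in which $\psi_i$ and $\psi_j$ are exchanged. Among the opponents of $i$, this changes only one coordinate. So $|D_i(\psi)-D_j(\psi)|\le C/N$ by (\ref{infl}), and
\begin{equation}\label{sym}
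D_N\le D_N[p]\le D_N+C/N\qquad\text{for all }p\in(0,1].
\end{equation}
Theorem \ref{the2}(ii) gives $\alpha_\infty(\eps)\le\liminf_ND_N$. Theorem \ref{the2}(iii) with $p=(C/\eps)^{1/9}$ gives
\[
\alpha_\infty(\eps)\ge\limsup_ND_N-C\eps^{-1/9};
\]
if this $p$ exceeds $1$, the inequality follows from $D_N\le C$. Letting $\eps\to\infty$ shows that $D_N$ converges. The other two bounds follow from Theorem \ref{the2}(i) when $\eps\le1$. For $\eps>1$ they follow from monotonicity and $D_\infty\le C$. \done

\section{Concluding remarks}\label{sect6}

Under (A1)--(A3) with a vanishing remainder, and for any fixed positive feedback strength, the minimal $\alpha$ vanishes in the large-population limit only if the average private stake does. This gives the lower bounds asked for in \cite{LZ}.

The dependence on $\eps$ in Corollary \ref{cor}(b) is sharp, and the limit in Corollary \ref{cor}(c) is exact. We do not claim that the exponents $8$ and $1/9$ are optimal. The lower bounds use nonlinear policies from $\A(\eps)$ and need not hold for smaller parametric families. They also use independent noises and initial states, so common noise is not covered.

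\section{Appendix}\label{APP}

\subsection{Proofs of some technical results}

\paragraph{Proof of Lemma \ref{lin}.}
Let $w_h(t)=\sup_{s\le t}\|S_{s,h}\|_r$. Minkowski's inequality gives $\|\av{S_t}\|_r\le\av{w(t)}$. By the Burkholder--Davis--Gundy inequality,
\[
w_h(t)^r\le Ca_h^r+C\int_0^t\big(w_h(s)^r+\lambda^r\av{w(s)}^r\big)\dd s .
\]
Gronwall's lemma for each fixed $h$ yields
\[
w_h(t)\le Ca_h+C\lambda\Big(\int_0^t\av{w(s)}^r\dd s\Big)^{1/r}.
\]
Average over $h$, raise to the power $r$ and apply Gronwall's lemma again. This gives $\av{w(T)}\le C_\eps\av a$, which we substitute in the last display. Averaging the norms rather than their $r$-th powers is what avoids the fractional powers of $N$ in \cite{LZ}. \done

\paragraph{Proof of Lemma \ref{stab}.}
(a) Apply Lemma \ref{lin} to $S=\X^\phi-\xi$ with $r=4$ and $\mathfrak f_h=1+|\xi_h|+\lambda\av\xi$. If $\phi\in\A(\eps)^N$, then $|u_h|\le R(1+|X_h|)$, and the lemma applies with $\eps=0$.

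(b) Put $S=\X^\phi-\X'$. Then
\[
|u^\phi_h-u'_h|\le R|S_h|+\eps\av S+|u'_h-\phi_h(X'_h,\X')| .
\]
Lemma \ref{lin} with $r=2$ gives the bounds for the states and controls, on any horizon up to $T$. Let $w_h=\sup_t\|S_{t,h}\|_2+\|u^\phi_h-u'_h\|_{\mathcal H^2}$. On the segment between the two trajectories, $\|\Gamma_{ih}\|_2\le C_\eps$. The mean value theorem, (A3) and the Cauchy--Schwarz inequality give
\[
|J_i(\phi)-J'_i|\le C_\eps(w_i+\kappa\av w),\qquad|\tilde J_i(\phi)-\tilde J'_i|\le C_\eps\rho N\av w .
\]
Since $\av w\le C_\eps\av a$ and $\kappa\le\lambda$, the result follows. \done

\paragraph{Proof of Lemma \ref{conc}.}
(a) We use the resampling argument of Efron and Stein \cite{ES}. The vector $U=\X^\phi_t$ is a function of the independent inputs $(\xi_k,W^k)$. Let $\X^{(k)}$ be the solution when the $k$-th input is replaced by an independent copy, and put $U^{(k)}=\X^{(k)}_t$. Then $\|X_{s,k}-X^{(k)}_{s,k}\|_4\le C_\eps$ for all $s$. Apply Lemma \ref{lin} with
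\[
S_h=\mathbf 1_{h\ne k}(X_h-X^{(k)}_h),\qquad\mathfrak f_h=\frac\lambda N|X_k-X^{(k)}_k| .
\]
It gives $\|U_h-U^{(k)}_h\|_4\le C_\eps/N$ for $h\ne k$. Hence
\[
\|H(U)-H(U^{(k)})\|_4\le C_\eps\max_j\|\partial_{y_j}H\|_\infty .
\]
If $U$ has independent coordinates, take these as the inputs, and the same bound is immediate.

Reveal the inputs in order. The $k$-th martingale difference $\mathfrak m_k$ of $H(U)$ is the conditional expectation of $H(U)-H(U^{(k)})$ given the first $k$ inputs. The inequalities of Burkholder and Minkowski give $\|\sum_k\mathfrak m_k\|_4\le C(\sum_k\|\mathfrak m_k\|_4^2)^{1/2}$, which proves (a).

(b) Let $Q(x)=\chi_t(x,U)-\bar\chi(x)$. Part (a), applied to $\chi_t(x,\cdot)$ and $\partial_x\chi_t(x,\cdot)$, gives $\|Q(x)\|_4+\|Q'(x)\|_4\le C_\eps N^{-1/2}$ for every $x$. For $l\in\mathbb Z$,
\[
\sup_{[l,l+1]}|Q|\le Q_l:=\int_l^{l+1}(|Q|+|Q'|)\,\dd x .
\]
Put $Q^*=(\sum_l(1+|l|)^{-4}Q_l^4)^{1/4}$. Then $\|Q^*\|_4\le C_\eps N^{-1/2}$ and $|Q(\eta)|\le(2+|\eta|)Q^*$. H\"older's inequality proves (b).

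(c) The bounds defining $\A(0)$ are preserved under expectation, so $\bar\phi\in\A(0)^N$. Apply (\ref{st}) with reference profile $\bar\phi$ and $(\X',\mathbf u')=(\X^\phi,\mathbf u^\phi)$. Part (b) with $\eta=X^\phi_{t,h}$ gives $a_h\le C_\eps N^{-1/2}$. \done

\paragraph{Proof of Lemma \ref{split}.}
Let $f_0=N^{-1}\sum_jf_j$ and $H_i=f_i-f_0=N^{-1}\sum_j\Delta^f_{ij}$. Let $F_i$ be $H_i$ with all variables except $z_i$ set to zero, and put $\tilde F_i=H_i-F_i$. Averaging (\ref{LZc}) over $j$ and using the mean value theorem, we get
\begin{gather*}
|\partial_iF_i|\le2L(1+|z_i|),\qquad|\partial_i\tilde F_i|\le LN^{1-2\beta}\av z,\\
|\partial_h\tilde F_i|\le L(N^{-1}+N^{-\beta})(1+|z_h|)+LN^{1-2\beta}\av z\qquad(h\ne i).
\end{gather*}
The terminal costs are treated in the same way. Since $\beta\ge\min(1,2\beta-1)$, the lemma follows. \done

\end{document}
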